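# Selective but Neutral: Near-Optimal Seeded Disclosure for Agent Leaderboards

Claude

*Autonomous unpublished manuscript*

## Abstract

Agent leaderboards often rest on records that cannot all be published. Li, Liu, and Zhao showed that a reporter who opens only authentic records can still decide which comparisons get certified. We ask how many records must be opened to remove this choice. In our model, $n$ systems have unit-cost records in $[0,1]$, the ledger is committed before a public random seed is drawn, and the reporter selects after seeing both. We construct a disclosure frame that opens $\Delta^{-1-o(1)}\log^2(n/\delta)$ records per system. For every ledger, with probability at least $1-\delta$, exactly one report can be certified. That report contains only true comparisons and includes all those with score gap at least $\Delta$. On large ledgers, random sampling needs order $\Delta^{-2}$ records, and order $\Delta^{-1}$ is necessary even without neutrality. Neutrality does have a price: for two systems, large ledgers, fixed $\delta$, and $\Delta\to0$, it multiplies the optimal budget by $1/\delta$ up to factors logarithmic in $1/\delta$. Finally, $O(\Delta^{-3/2}\log(n/\delta))$ records per system make the report unique for every seed. We do not know whether that exponent is optimal. Throughout, a reporter can still decline to submit an acceptable release.

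## 1 Introduction

Comparisons between language-model agents are backed by task-level records. Those records may contain hidden test items or private data, so an evaluator may be able to open only a few of them.

Li et al. (2026) identified what goes wrong when an interested party chooses which ones. Their authenticated frame keeps every certified comparison true, but the reporter still controls which true comparisons appear. They distinguish *soundness* from *neutrality*. In their AssistantBench experiment, an equal quota per system removed the reporter's advantage, but it certified nothing even with half the ledger open.

This leaves a design question. Can a small release be sound, informative, and neutral at once, and how small can it be?

A random sample is neutral because the reporter selects nothing, but resolving a score gap $\Delta$ then takes about $\Delta^{-2}$ records. A reporter who searches the ledger for rare patterns can prove the same gap with about $\Delta^{-1}$ records. The saving comes from selection, which is also the source of the reporter's influence.

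We show that almost all of the saving survives when the influence is removed. Assume that records have unit cost and that the ledger is fixed independently of a public seed. Theorem 1 gives a frame with $\Delta^{-1-o(1)}\log^2(n/\delta)$ records per system. Except with probability $\delta$, an accepted release exists and all accepted releases yield the same sound and informative report. The reporter and checker run in polynomial time.

Two lower bounds apply to sufficiently large ledgers. Theorem 2 shows that the exponent of $\Delta$ is optimal. Theorem 3 shows that no neutral frame achieves $\Delta^{-1}\operatorname{polylog}(1/\delta)$ for all $\Delta$ and $\delta$, although non-neutral frames do. Theorem 4 makes the report unique for every seed, at exponent $3/2$.

## 2 Related Work

**Agent evaluation and strategic disclosure.** We take the authenticated frame and the neutrality question from Li et al. (2026). Khosravi and Huo (2026) study the validity of leaderboard claims under adaptive rigging. Fishman and Hagerty (1990) and Glazer and Rubinstein (2004) design rules for an informed sender when little evidence can be shown or checked. We ask how the required evidence scales when the sender must have no choice of conclusion.

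**Short certificates for counts.** The set lower bound protocol of Goldwasser and Sipser (1986) and the approximate lower bound arguments of Chaidos et al. (2024) prove that a set is large by exhibiting a few selected members. Random DNFs play a similar role for majority (Talagrand, 1996; O'Donnell and Wimmer, 2007). Interactive proofs for model evaluation also reach about $\Delta^{-1}$ verifier queries (Couteau et al., 2026). These guarantees leave a range of inputs on which the prover may obtain either outcome. Lemma 4 is a layered-graph variant of the Telescope construction of Chaidos et al. Our contribution is the tree in which it is used, together with the analysis of its cost.

**Canonical outputs.** Pseudo-deterministic proofs force one answer independently of the randomness (Goldwasser et al., 2018). We allow the answer to depend on the seed. Random thresholds, as used for replicability (Impagliazzo et al., 2022), then give neutrality at an overhead of $1/\delta$. For $\delta\le\Delta$, that approach is no better than random sampling.

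**Certificates and influence.** Theorem 3 builds on the approach of Smyth (2002), who uses the dual BKR inequality (Kahn et al., 2011) to find variables that occur in many certificates. Theorem 4 is related to a question of Servedio and Tan on total influence versus maximum sensitivity $s$ for monotone functions (O'Donnell, 2012). The best published example we know has influence about $s^{0.61}$ (O'Donnell and Servedio, 2007). Our construction gives $s^{2/3}$.

## 3 Neutrality After Selection

### 3.1 Seeded disclosure frame

A ledger $x$ has $n\ge2$ systems with $N$ records each. Records lie in $[0,1]$, and the score $\theta_j$ is the mean record of system $j$. The claim $j>k$ is true if $\theta_j>\theta_k$. Opening a record costs one unit and reveals its authentic value.

A *seeded frame* consists of a budget $B$, a distribution of seeds $\sigma$, and a checker. Given $\sigma$ and at most $B$ opened records, the checker either rejects or outputs a *report*, which is a set of claims. All other claims are unresolved.

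The ledger is fixed before $\sigma$ is drawn. The reporter sees both and has unlimited computing power. Let $\mathcal R_\sigma(x)$ be the set of reports it can obtain. We consider three properties.

- **Soundness:** every claim in every report in $\mathcal R_\sigma(x)$ is true.
- **Informativeness:** some report in $\mathcal R_\sigma(x)$ contains every claim $j>k$ with $\theta_j-\theta_k\ge\Delta$.
- **Neutrality:** $|\mathcal R_\sigma(x)|=1$.

In a *$(\Delta,\delta)$-frame*, the first two properties hold together with probability at least $1-\delta$, for every ledger. In a *neutral* $(\Delta,\delta)$-frame, all three do. A $(\Delta,\delta)$-frame is *perfectly neutral* if neutrality holds for every ledger and every seed. Unless stated otherwise, $0<\Delta,\delta\le1/8$ and $\log$ has base two.

Under neutrality, all accepted releases have the same value under every utility of the report. In particular, the attention gap of Li et al. between any two accepted releases is zero for every target.

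### 3.2 Two baselines

Known techniques give the following reference points. All proofs appear in Appendix A.

**Proposition 1** (Baselines). *For two systems, there is a $(\Delta,\delta)$-frame with budget $O(\Delta^{-1}\log(1/\delta))$, and a neutral one with budget $O(\Delta^{-1}\delta^{-1}\log(1/\delta))$.*

**Worked example.** Suppose $\theta_1-\theta_2=\Delta/2$. It is then acceptable either to certify $1>2$ or to leave it unresolved. In the first frame, a reporter who favors system 2 withholds any certificate it finds. The second frame demands a proof that the gap lies on one side of a random threshold. That threshold falls within about $\delta\Delta$ of the true gap with probability $\delta$. The proofs must resolve this finer distance, which costs the factor $1/\delta$.

### 3.3 A near-optimal neutral frame

**Theorem 1** (Neutral disclosure). *For all $n,N,\Delta,\delta$, there is a neutral $(\Delta,\delta)$-frame that opens at most*

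$$\frac1\Delta\cdot 2^{O((\log\log(1/\Delta))^2)}\cdot\log^2\frac n\delta$$

*records per system. With unit-cost real operations and random access to records, the seed can be drawn, and a release found and checked, in time polynomial in $n$, $1/\Delta$, and $\log(1/\delta)$.*

The report is defined through majority trees whose leaves are randomly sampled records. A majority of $m$ inputs with margin $d$ can be certified from about $m/d$ of them. The typical margin is $\sqrt m$, so the typical cost matches the factor $\sqrt m$ by which majority amplifies a small bias. A near tie costs $m$, and near ties are too frequent to ignore when $\delta$ is small.

We therefore let the fan-in grow doubly exponentially from the root toward the leaves. When the certificate reaches a level with fan-in $m$, its budget already covers about $\sqrt m$ nodes. A near tie at one of them then costs no more than the level costs anyway, and the total cost has an exponential tail. There are only $O(\log\log(1/\Delta))$ levels, and each loses a polylogarithmic factor.

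## 4 The Price of Neutrality

### 4.1 The cost of soundness

**Theorem 2** (Soundness lower bound). *Let $N\ge1/\Delta$ and $0\le\delta\le1/8$. Every $(\Delta,\delta)$-frame, even one restricted to binary ledgers, has*

$$B=\Omega\big(n\min\{N,\ \Delta^{-1}\log(1/\delta)\}\big).$$

A small release is likely to survive the removal of a few successes from one system. For $N\ge1/\Delta$, Theorem 1 is thus optimal up to a factor $\Delta^{-o(1)}\log^2(n/\delta)$. At $\delta=0$ the bound reads $\Omega(nN)$. Some probability of error is therefore necessary if the release is to be a vanishing fraction of the ledger.

### 4.2 Why neutrality is not free

**Theorem 3** (Neutrality lower bound). *Let $N\ge2\Delta^{-2}$ and $\gamma=\delta+(\log(1/\Delta))^{-1/4}$. Every neutral $(\Delta,\delta)$-frame, even one restricted to binary ledgers, has*

$$B=\Omega\left(\frac1{\Delta\,\gamma\log(8/\gamma)}\right).$$

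A neutral frame gives short certificates both for the presence of a claim and for its absence. Lemma 6 limits how quickly such a decision can respond to a change in score. For monotone functions with exact certificates, it specializes to the $o(s)$ influence bound conjectured by Servedio and Tan. A frame need be neither monotone nor exact, so we require the general form.

**Corollary 1** (Price at a fixed confidence level). *Let $n=2$, $N\ge2\Delta^{-2}$, and $\log(1/\Delta)\ge\delta^{-4}$. The least budget of a neutral $(\Delta,\delta)$-frame, divided by the least budget of any $(\Delta,\delta)$-frame, is $\Omega(\delta^{-1}/\log^2(1/\delta))$ and $O(\delta^{-1})$.*

This follows from Proposition 1 and Theorems 2 and 3, since $\delta\le\gamma\le2\delta$. Random thresholds are therefore nearly optimal while $\delta$ is moderate. Theorem 1 shows that the price stops growing like $1/\delta$ once $\delta$ is small relative to $\Delta$.

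### 4.3 Neutrality for every seed

**Theorem 4** (Perfect neutrality). *For all $n,N,\Delta,\delta$, there is a perfectly neutral $(\Delta,\delta)$-frame that opens $O(\Delta^{-3/2}\log(n/\delta))$ records per system.*

Talagrand's random DNF has cheap certificates for one output and expensive certificates for the other. Composing it with its dual balances the two costs. We make no running-time claim for this frame.

**Corollary 2.** *There are monotone Boolean functions with arbitrarily large maximum sensitivity $s$ and total influence $\Omega(s^{2/3})$ under the uniform distribution.*

| Frame | Order of budget | Neutrality |
|---|---|---|
| Random sample | $\Delta^{-2}\log(1/\delta)$ | Perfect |
| One-sided certificates (Proposition 1) | $\Delta^{-1}\log(1/\delta)$ | None |
| Random threshold (Proposition 1) | $\Delta^{-1}\delta^{-1}\log(1/\delta)$ | Probability $1-\delta$ |
| Theorem 1 | $\Delta^{-1-o(1)}\log^2(1/\delta)$ | Probability $1-\delta$ |
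| Theorem 4 | $\Delta^{-3/2}\log(1/\delta)$ | Perfect |

Table 1: Sufficient budgets for two systems.

## 5 Discussion

**What must be committed?** The frame and the outcomes must be fixed before the seed is known, and the seed must be drawn once. Different seeds can settle close comparisons differently, so a party that may redraw the seed regains discretion.

**Interpreting rejection.** No checker can prevent a reporter from withholding everything. In our frames, an acceptable release exists with probability at least $1-\delta$. Withholding therefore appears as a failure to comply. It cannot produce a different accepted leaderboard.

## 6 Conclusion

With a committed ledger and a public seed, a reporter can choose the evidence without choosing the conclusion. The required budget has the same exponent in $\Delta$ as soundness alone, which is half the exponent of random sampling.

## 7 Limitations

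The bounds are asymptotic. The constants in Theorem 1 are large, we report no experiments, and we claim no saving at current benchmark sizes. The guarantees concern a fixed ledger with unit-cost records. They do not address scorer validity or performance on new tasks.

The subpolynomial factor in Theorem 1 is not matched by our lower bounds. For perfect neutrality, we show only that the optimal exponent lies between $1$ and $3/2$.

## 8 Ethical Considerations

The records opened under these frames are deliberately unrepresentative and should not be presented as typical agent behavior. A report should state $\Delta$, $\delta$, and the source of its seed.

## A Complete Proofs

### A.1 Probes and baselines

A *probe* is a bit determined by the seed and at most one record. If the seed draws $I$ uniformly from $[N]$ and $U$ uniformly from $[0,1)$, then $\mathbf 1[U<x_{j,I}]$ is a probe with mean $\theta_j$. Complements and mixtures of probes are probes. For a fixed ledger, probes drawn with fresh randomness are independent.

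*Proof of Proposition 1.* For the claim $1>2$, use probes with mean $p=(1+\theta_1-\theta_2)/2$. Treat $2>1$ symmetrically. Put $\varepsilon=\delta/8$.

For $1/4\le p_0<p_1\le3/4$, let the seed list $M=\lceil p_1^{-w}\ln(1/\varepsilon)\rceil$ independent $w$-tuples of probes. If $p\ge p_1$, an all-ones tuple exists with probability at least $1-\varepsilon$. If $p\le p_0$, one exists with probability at most $Mp_0^w$. This is at most $\varepsilon$ for some $w=O(\log(1/\varepsilon)/(p_1-p_0))$.

The first frame takes $p_0=1/2$ and $p_1=(1+\Delta)/2$. It reports the claim when an all-ones tuple is opened.

The second frame divides $[1/2,(1+\Delta)/2]$ into $\lceil8/\delta\rceil$ equal intervals and lets the seed choose one as $[p_0,p_1]$. It adds the complementary list, in which an all-zeros tuple distinguishes $p\le p_0$ from $p\ge p_1$. The checker requires a successful tuple from exactly one list and reports the claim in the all-ones case. The probability that $p\in(p_0,p_1)$ is at most $\delta/8$. Otherwise exactly the correct list succeeds, except with probability $2\varepsilon$. Over both directions, the failure probability is below $\delta$. $\square$

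### A.2 From threshold tests to leaderboards

Consider one system with score $\theta$. A *threshold test* with radius $g\in(0,1/2]$ takes a center $c\in[0,1]$ and a seed whose law does not depend on $c$. It defines a verdict $\varphi\in\{0,1\}$ and a rule by which opened records *certify* a bit. Opening more records never withdraws a certificate.

The test has error $\varepsilon$ and cost $b$ if, whenever $|\theta-c|\le g$, the following hold together with probability at least $1-\varepsilon$.

- **(T1)** $\varphi=1$ if $\theta\ge c+g/2$, and $\varphi=0$ if $\theta\le c-g/2$.
- **(T2)** Some set of at most $b$ records certifies $\varphi$, and no set certifies $1-\varphi$.

**Lemma 1.** *Let $g_t=\frac12(3/4)^t$, for those $t\ge0$ with $g_t\ge\Delta/4$. Suppose there are tests with radii $g_t$, costs $b_t$, and errors summing to at most $\delta/n$. Then there is a neutral $(\Delta,\delta)$-frame that opens at most $\sum_tb_t$ records per system. It is perfectly neutral if (T2) holds for all seeds, records, and centers.*

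*Proof.* For each system, the checker starts from $[c-g,c+g]=[0,1]$ and runs the tests in order with independent seeds. It rejects unless exactly one bit is certified at each stage. On bit 1 it moves to $[c-g/2,c+g]$, and on bit 0 to $[c-g,c+g/2]$. It finally reports $j>k$ if the interval of $j$ lies strictly above that of $k$.

Follow the intervals determined by the verdicts $\varphi$. As long as (T1) holds, they contain $\theta$. By a union bound, (T1) and (T2) hold at all stages for all systems with probability at least $1-\delta$. On this event, the union of the sets in (T2) is accepted. By induction, every accepted release follows these same intervals. The final intervals contain the scores and have length less than $\Delta/2$, which gives soundness and informativeness. Existence and uniqueness of the report used only (T2). $\square$

### A.3 A majority tree with growing fan-in

For an integer $a\ge1$, put $h=\lfloor\log a\rfloor+1$. Write $a=a_1+\dots+a_h$, where $a_\ell=2^{\ell-1}$ for $\ell<h$ and $1\le a_h\le2^{h-1}$. Put $r_\ell=3^{a_\ell}$ and $m_\ell=r_\ell^2$. Then

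$$r_\ell\le3\,r_1\cdots r_{\ell-1}.\tag{1}$$

Consider the tree in which each node at depth $\ell-1$ has $m_\ell$ children. It has $T=9^a$ leaves. The leaves carry independent, identically distributed bits, and each internal node takes the majority value of its children.

The *bias* of a bit is its mean minus $1/2$. Let $F(z)$ be the bias of the root when the leaves have bias $z$.

**Lemma 2.** *The map $F$ is odd. On $[0,1/2]$ it is increasing and concave, and $F(z)\ge\min\{1/4,\,3^a2^{-h}z\}$. No node has larger absolute bias than the root.*

*Proof.* The bias map $F_m$ of one majority with odd fan-in $m=r^2$ is odd. For $0\le z\le1/2$,

$$F_m'(z)=m\binom{m-1}{(m-1)/2}\Big(\frac14-z^2\Big)^{(m-1)/2}\ge\frac r{\sqrt2}(1-2mz^2).$$

Here we used $\binom{2k}k\ge4^k/(2\sqrt k)$. The exact formula shows that $F_m$ is increasing and concave. Since it fixes $0$ and $1/2$, we have $F_m(z)\ge z$. Integrating the inequality gives $F_m(z)\ge rz/2$ for $z\le1/(2r)$, so $F_m(z)\ge\min\{1/4,rz/2\}$ throughout. Compose these bounds, using $r_\ell\ge3$. $\square$

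Set $Q=T^7$ and $L=7\ln Q=O(a)$. The *margin* $d_v\ge1$ of an internal node $v$ is the number of children agreeing with it minus the number disagreeing. Define weights by

$$\omega(\text{root})=1,\qquad\omega(u)=\omega(v)\min\{1,2L/d_v\}\quad\text{for each child }u\text{ of }v.$$

Let $K$ be the total weight of the leaves. Lemma 5 will show that $K$ controls the number of records opened.

**Lemma 3** (Exponential cost tail). *There is a number $H=3^a\,2^{O(\log^2(a+1))}$ such that $\mathbb E\,e^{K/H}\le e$ whenever the root has absolute bias at most $1/4$.*

*Proof.* Let $K_\ell$ be the total weight at depth $\ell$. Let $\mathcal F_\ell$ be generated by the values at depths at most $\ell$. Given $\mathcal F_{\ell-1}$, the weights at depth $\ell-1$ are known, and the margins at that depth are independent.

By Lemma 2, every node takes each value with probability at least $1/4$. A binomial distribution with $m_\ell$ trials and parameter in $[1/4,3/4]$ has point masses $O(1/r_\ell)$. Hence a node $v$ at depth $\ell-1$ satisfies $\Pr(d_v=d\mid\mathcal F_{\ell-1})=O(1/r_\ell)$ for every $d$.

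The children of $v$ have total weight $X_v=\omega(v)\,m_\ell\min\{1,2L/d_v\}$. Summing the harmonic series gives

$$0\le X_v\le m_\ell,\qquad\mathbb E[X_v\mid\mathcal F_{\ell-1}]\le\Lambda r_\ell\,\omega(v),$$

for some $\Lambda$ with $2\le\Lambda=O(L\log T)=O(a^2)$.

Put $H_0=1$ and $H_\ell=2\Lambda r_\ell H_{\ell-1}$. By (1), $H_\ell\ge2\Lambda r_\ell^2/3\ge m_\ell$. Since $e^y\le1+2y$ on $[0,1]$,

$$\mathbb E[e^{K_\ell/H_\ell}\mid\mathcal F_{\ell-1}]\le\prod_v\Big(1+\frac{2\Lambda r_\ell\,\omega(v)}{H_\ell}\Big)\le e^{K_{\ell-1}/H_{\ell-1}}.$$

Iterate from $K_0=1$ and take $H=H_h=3^a(2\Lambda)^h$. $\square$

### A.4 Certifying the tree

Fix an odd $m$ and an integer $k$ with $m/2<k\le m$. Put

$$d=2k-m,\qquad\kappa=\sqrt{1+d/m},\qquad w=\lceil2\ln Q/\ln\kappa\rceil.$$

Since $\kappa-1\ge\ln\kappa\ge d/(3m)$, we have $w\le Lm/d$.

An *$(m,k)$-graph* is a random graph with layers $0,\dots,w$, each containing $Q$ vertices. Each pair in consecutive layers is independently joined with probability $2/(\kappa Q)$. Each edge receives an independent uniform label in $[m]$. An *$S$-path* has one vertex in each layer and all its labels in $S$.

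**Lemma 4.** *Fix $S\subseteq[m]$.*

1. *If $|S|\le m/2$, an $S$-path exists with probability at most $1/Q$.*
2. *If $|S|=k$, an $S$-path exists with probability at least $1-3Lm^2/Q$.*
3. *If $|S|=k$, each fixed label occurs on the first $S$-path, in the lexicographic order of vertex sequences, with probability at most $\min\{1,2L/d\}$.*

*Proof.* In case 1, the expected number of $S$-paths is at most $Q^{w+1}(\kappa Q)^{-w}\le1/Q$.

If $|S|=k$, each pair is an edge labeled in $S$ with probability $\kappa/Q$. Let $X$ count the $S$-paths. Take two independent uniform vertex sequences, and let $Z_i$ indicate that they share their $i$th edge. Then

$$\frac{\mathbb EX^2}{(\mathbb EX)^2}=\mathbb E\prod_{i=1}^w(Q/\kappa)^{Z_i}\le\sum_{D\subseteq[w]}(Q/\kappa)^{|D|}\Pr(Z_i=1\text{ for all }i\in D).$$

If $D$ has $j$ maximal runs of consecutive positions, it involves $|D|+j$ layers and contributes $\kappa^{-|D|}Q^{-j}$. Summing over the starting positions and lengths of the runs bounds the ratio by

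$$\Big(1+\frac1{Q(\kappa-1)}\Big)^w\le e^{3Lm^2/Q}.$$

Part 2 follows from $\Pr(X>0)\ge(\mathbb EX)^2/\mathbb EX^2$.

For part 3, condition on which pairs are edges labeled in $S$. This determines the first path, if there is one, and its labels remain uniform on $S$. A fixed label therefore occurs with probability at most $w/k\le2L/d$. $\square$

A *kit* contains an independent $(m,k)$-graph for every internal node and every admissible $k$, where $m$ is that node's fan-in. Labels name the node's children. For $s\in\{0,1\}$, define certification recursively.

- A leaf is *$s$-certified* if its probe has value $s$ and its record, if it has one, is open.
- An internal node is *$s$-certified* if one of its graphs has an $S$-path, where $S$ is its set of $s$-certified children.

**Lemma 5.** *Fix any leaf values. With probability at least $9/10$, a kit is good in the following sense: no release certifies the wrong root value, and some release of at most $20K$ records certifies the right one.*

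*Proof.* The fan-ins of the internal nodes sum to at most $2T$, and their squares sum to at most $2T^2$. By Lemma 4, the following hold at every node, except with total probability $(2T+6LT^2)/Q<1/20$:

- No graph has a path using only children that disagree with the node.
- The graph indexed by the number of agreeing children has a path using only those children.

By induction from the leaves, the first property prevents any node from being certified with the wrong value.

The reporter selects the root. At each selected node, it selects the labels of the first path in the second property, if that path exists. It then opens the records of the selected leaves. When the second property holds everywhere, this certifies the root.

Graphs at different nodes are independent. By part 3 of Lemma 4, a leaf $u$ is selected with probability at most $\omega(u)$. Markov's inequality shows that more than $20K$ leaves are selected with probability at most $1/20$. $\square$

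*Proof of Theorem 1.* We build a threshold test with radius $g\ge\Delta/4$ and error $\varepsilon$.

Choose the least $a\ge1$ with $3^a2^{-h}\ge1/(2g)$. Since $2^h\le2a$, minimality gives $3^a\le3a/g$. Thus $a=O(\log(1/\Delta))$ and

$$H\le\Delta^{-1}2^{O((\log\log(1/\Delta))^2)}.$$

Lemma 2 gives $F(g/2)\ge1/4$. Choose $\eta\in(0,g/2]$ with $1/5\le F(\eta)\le1/4$.

Each leaf is an independent mixture of three probes. It is a record probe with probability $\eta/g$, the bit $\mathbf 1[U\ge c]$ with probability $\eta/g$, and a fair coin otherwise. Its bias is $\eta(\theta-c)/g$. If $|\theta-c|\le g$, the root has absolute bias at most $1/4$, so Lemma 3 applies. If also $|\theta-c|\ge g/2$, concavity shows that the root has bias at least $1/10$ in the correct direction.

Use $J$ independent trees, each with $J$ independent kits, where $J$ is odd. The verdict $\varphi$ is the majority of the roots. A tree certifies $s$ if more than half its kits certify the root value $s$. The test certifies $s$ if more than half the trees do.

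There are three failure events.

- Property (T1) fails with probability at most $e^{-J/50}$, by Hoeffding's inequality.
- Some tree lacks a majority of good kits with probability at most $Je^{-0.32J}$, by Lemma 5 and Hoeffding's inequality conditional on the leaves.
- The values $K$ of the trees sum to more than $2JH$ with probability at most $e^{-J}$, by Lemma 3 and Markov's inequality.

For some $J=O(\log(1/\varepsilon))$, these probabilities sum to at most $\varepsilon$. Outside the three events, no tree certifies its wrong value. Opening the certificates of all good kits certifies $\varphi$ with at most $40J^2H$ records. This proves (T2).

Apply Lemma 1 with its $O(\log(1/\Delta))$ stages and equal errors. The number of stages, and its effect on $\log(1/\varepsilon)$, are absorbed by the factor $2^{O((\log\log(1/\Delta))^2)}$.

All trees and graphs have polynomial size. The parameter $\eta$ is found by bisection. Selection and checking require only majority evaluation and reachability in layered graphs. $\square$

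### A.5 The soundness lower bound

*Proof of Theorem 2.* Put $s=\lfloor N/2\rfloor\ge3N/8$ and $t=\lceil\Delta N\rceil\le2\Delta N$. Give system $n$ exactly $s$ successes and every other system $s+t$. Let $b=\lfloor4B/n\rfloor$. If $b>N/8$, the conclusion holds, so assume $b\le N/8$.

With probability at least $7/8$, some release certifies $j>n$ for all $j<n$. Fix one for each such seed. In at least half of those $n-1$ systems, it opens at most $b$ records.

Independently of the seed, choose $j<n$ uniformly and turn a uniform set of $t$ of its successes into failures. The claim $j>n$ becomes false. If at most $b$ records of $j$ were opened, the release remains authentic with probability at least

$$\prod_{i=0}^{b-1}\frac{s-i}{s+t-i}\ge\Big(1+\frac t{s-b}\Big)^{-b}\ge e^{-8\Delta b}.$$

Soundness on the modified ledgers gives $\delta\ge\frac7{16}e^{-8\Delta b}$. This is impossible for $\delta=0$. For $0<\delta\le1/8$, it gives $b\ge\ln(1/\delta)/(16\Delta)$. $\square$

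### A.6 The neutrality lower bound

We use two published results.

*Dual BKR inequality* (Kahn et al., 2011). Let $U_0,U_1$ be subsets of a Boolean cube, and let $x,y$ be independent uniform points. Consider the event that there are disjoint coordinate sets $C,C'$ such that $x_C$ forces membership in $U_1$ and $y_{C'}$ forces membership in $U_0$. Its probability is at most $\Pr(x\in U_0\cap U_1)$.

*Håstad's switching lemma* (O'Donnell, 2014, Chapter 4). Let $f$ be a DNF of width at most $k$. Leave each variable free independently with probability $\rho$, and fix the others uniformly. The restricted function has decision-tree depth at least $d$ with probability at most $(5\rho k)^d$.

Let $\partial_if(x)=f(x^{i\to1})-f(x^{i\to0})$, and call $i$ *sensitive* at $x$ if $\partial_if(x)\ne0$. Put $\psi(u)=u\log(8/u)$ and $\psi(0)=0$. The function $\psi$ is increasing and concave on $[0,2]$.

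**Lemma 6.** *Let $U_0,U_1\subseteq\{0,1\}^N$ be unions of subcubes of codimension at most $k$, where $k\ge2$. Let $E$ be the set of points lying in both or neither, let $\delta$ be its uniform measure, and let $f=\mathbf 1_{U_1}$. For uniform $x$,*

$$\Big|\sum_i\mathbb E\,\partial_if(x)\Big|\le500\,k\,\psi\big(\delta+(\log k)^{-1/4}\big).$$

*Proof.* For $x\notin E$, choose one of the subcubes of $U_{f(x)}$ containing $x$, and let $C(x)$ be its set of fixed coordinates. For $x\in E$, let $C(x)=\emptyset$. Choose the integer $A$ with $20k\le2^A<40k$, and put $v=A^{-1/4}$ and $w=A^{-3/4}$.

**An exposure process.** Independently of $x$, draw independent levels $G_i$ with $\Pr(G_i\ge a)=2^{-a}$ for integers $a\ge0$. The process maintains a level $a$, initially $0$, and a set $R$ of unrevealed coordinates, initially $[N]$. Conditional on its history, define for $i\in R$

$$D_i=\mathbb E[\partial_if(x)\mid\text{history}],\qquad\alpha_i=\Pr(i\in C(x)\mid\text{history}).$$

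At each step, apply the first rule whose condition holds.

1. If $a=A$ or $\sum_{i\in R}\alpha_i^2<v$, stop.
2. If $\sum_{i\in R}D_i^2\le w$, reveal one coordinate $i\in R$ with $|D_i|\le\sqrt{w/v}\,\alpha_i$. One exists because $\sum_{i\in R}\alpha_i^2\ge v$.
3. Otherwise, increase $a$ by one and reveal all $i\in R$ with $G_i<a$.

The process stops within $N+A$ steps. Given the history, $x_R$ is uniform, and rule 3 reveals each coordinate of $R$ independently with probability $1/2$.

**The effect of single reveals.** Let

$$\Phi=2^a\sum_{i\in R}D_i,\qquad\Psi=2^a\sum_{i\in R}\alpha_i.$$

Rule 3 preserves both quantities in conditional expectation. Rule 2 changes them in conditional expectation by $-2^aD_i$ and $-2^a\alpha_i$, respectively. Since $\Psi_0\le k$ and $\Psi\ge0$,

$$|\Phi_0-\mathbb E\Phi_{\rm end}|\le k\sqrt{w/v}=kA^{-1/4}.\tag{2}$$

**The final function is nearly constant.** The conditional mean $\mu$ of $f$ is a martingale with total variance at most $1/4$. Revealing a set $S$ gives it conditional variance at least $\sum_{i\in S}D_i^2/4$, by Bessel's inequality. Each use of rule 3 therefore contributes at least $w/8$. It follows that $\mathbb E\,a_{\rm end}\le2/w$, and so $\Pr(a_{\rm end}=A)\le2/(wA)$.

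Suppose instead that the process stops with $\sum_{i\in R}\alpha_i^2<v$. Let $\beta$ be the conditional probability of $E$, and take independent completions $x,y$ of the history. The event $f(x)=1$, $f(y)=0$ is covered by three cases.

- One of the points lies in $E$. This has probability at most $2\beta$.
- The sets $C(x)$ and $C(y)$ meet inside $R$. This has probability less than $v$.
- The memberships $x\in U_1$ and $y\in U_0$ have disjoint witnesses in $R$. By the dual BKR inequality on the remaining subcube, this has probability at most $\beta$.

Hence $\mu(1-\mu)\le v+3\beta$, and $\min\{\mu,1-\mu\}\le2v+6\beta$.

Let $M$ be the event that $f(x)$ differs from its most likely value given the final history, with ties broken arbitrarily. The final conditional probability of $E$ has mean $\delta$, so

$$\Pr(M)\le2v+6\delta+\frac2{wA}\le6(\delta+A^{-1/4}).\tag{3}$$

**The remaining derivative.** Define

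$$Y_a=2^a\,\big|\{i:i\text{ is sensitive at }x,\ G_i\ge a\}\big|,\qquad Y=\max_{a\le A}Y_a.$$

Every sensitive edge of the final subcube has exactly one endpoint at which $M$ holds. Also, $R\subseteq\{i:G_i\ge a\}$. Therefore $\mathbb E|\Phi_{\rm end}|\le2\,\mathbb E[Y\mathbf 1_M]$.

Restrict $f$ by leaving $\{i:G_i\ge A\}$ free and fixing the other coordinates according to $x$. The count in $Y_A$ is at most the decision-tree depth of this restriction. By the switching lemma, that depth is at least $d$ with probability at most $4^{-d}$. Thus $\mathbb E\,2^{Y_A/(40k)}\le2$.

Given $x$, the sequence $Y_a$ is a martingale. Doob's $L^2$ inequality, applied to the submartingale $2^{Y_a/(80k)}$, gives $\mathbb E\,2^{Y/(40k)}\le8$. Jensen's inequality conditional on $M$ now yields

$$\mathbb E|\Phi_{\rm end}|\le80\,k\,\psi(\Pr(M)).\tag{4}$$

Combine (2)–(4), using $\psi(u)\le6\psi(u/6)$, $u\le\psi(u)$, and $A\ge\log k$. $\square$

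*Proof of Theorem 3.* Fix all systems except the first, and give system 2 the score $\theta=\lfloor N/2\rfloor/N$. Let $x\in\{0,1\}^N$ be the records of system 1.

For each seed, let $U_1$ be the set of $x$ for which some obtainable report contains $1>2$. Let $U_0$ be the set for which some obtainable report omits it. A release remains available on every ledger that agrees with its opened records. Hence both sets are unions of subcubes of codimension at most $B$. By neutrality, each fixed $x$ lies in both or neither with probability at most $\delta$.

Let $q(p)=\Pr(x\in U_1)$, where the probability is over the seed and independent Bernoulli$(p)$ records. Soundness, informativeness, and Hoeffding's inequality give

$$q(\theta-\Delta)\le\delta+e^{-4},\qquad q(\theta+2\Delta)\ge1-\delta-e^{-4}.$$

So $q'(p)\ge1/(5\Delta)$ for some $p$ in this interval, and $|2p-1|\le4\Delta\le1/2$. Here $q'(p)=\sum_i\mathbb E\,\partial_if(x)$ for $f=\mathbf 1_{U_1}$.

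Generate the Bernoulli$(p)$ records by fixing each coordinate to its more likely value with probability $|2p-1|$ and leaving the others uniform. Averaged over the seed and this restriction, the derivatives of the free coordinates sum to

$$(1-|2p-1|)\,q'(p)\ge\frac1{10\Delta}.$$

The exceptional set has average measure at most $\delta$. Since $q$ is nonconstant, $B\ge1$. Lemma 6 with $k=2B$ and Jensen's inequality give

$$\frac1{10\Delta}\le500\,k\,\psi\big(\delta+(\log k)^{-1/4}\big).$$

As $\psi\le4$ on $[0,2]$, this implies $\log(1/\Delta)\le\log k+15\le16\log k$. The argument of $\psi$ is therefore at most $2\gamma$, and its value is at most $2\psi(\gamma)$. The theorem follows. $\square$

### A.7 Perfect neutrality

The next lemma records the property of Talagrand's construction that we need.

**Lemma 7.** *For each $\tau\in(0,1/2]$, there is $c\in(0,1/2]$ such that the following holds for all sufficiently large integers $r$ and all $p_0\in[\tau,1-\tau]$. There is a random monotone DNF of width at most $r$ on $r^2$ variables whose average acceptance probability $q(p)$ on Bernoulli$(p)$ inputs satisfies $q'(p)\ge cr$ for $|p-p_0|\le1/r$. In particular, $q(p_0)\in[c,1-c]$.*

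*Proof.* Put $m=r^2$. Take $M=\lceil p_0^{-r}\rceil$ independent terms, each formed from $r$ variables sampled uniformly with replacement. An input of density $t$ is accepted with probability $\phi(t)=1-(1-t^r)^M$. This increasing function satisfies

$$\phi(p_0(1-3/r))\le2e^{-3}<0.1,\qquad\phi(p_0(1+3/r))\ge1-e^{-4}>0.9.$$

Moreover,

$$q'(p)=m\sum_{k=0}^{m-1}\Pr(\mathrm{Bin}(m-1,p)=k)\Big(\phi\big(\tfrac{k+1}m\big)-\phi\big(\tfrac km\big)\Big).$$

The increments with $|k-p_0m|\le3r+1$ sum to at least $0.8$. For $|p-p_0|\le1/r$, these $k$ lie within $O_\tau(1)$ standard deviations of the binomial mean. Each therefore has probability $\Omega_\tau(1/r)$, by Stirling's formula. This proves the derivative bound. Integrating it on either side of $p_0$ gives the last assertion. $\square$

*Proof of Theorem 4 and Corollary 2.* Take the DNF $G$ of Lemma 7 at $p_0=1/2$, and form its dual $y\mapsto1-G(\mathbf 1-y)$. This is a monotone CNF of width at most $r$. Its average acceptance probability $q_1$ has derivative at least $c_1r$ within $1/r$ of $1/2$. Also, $p_1=q_1(1/2)\in[c_1,1-c_1]$.

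Place $r^2$ independent copies of this CNF on disjoint blocks of variables. Feed their outputs into an independent DNF from Lemma 7 at $p_0=p_1$, with acceptance probability $q_2$ and constant $c_2$. The resulting monotone function $f$ has average acceptance probability $q=q_2\circ q_1$. Hence $q'(1/2)\ge c_1c_2r^2$ and

$$q\Big(\frac12+\frac1{4r^2}\Big)-q\Big(\frac12\Big)\ge\frac{c_1c_2}4,\qquad q\Big(\frac12\Big)-q\Big(\frac12-\frac1{4r^2}\Big)\ge\frac{c_1c_2}4.\tag{5}$$

Every input to every realization of $f$ has a certificate of size at most $r^3$. If $f=1$, open in full the at most $r$ blocks of one satisfied term. If $f=0$, open one falsified clause in each block whose output is zero. Monotonicity of the outer DNF then forces $f=0$.

The maximum sensitivity of $f$ is therefore at most $r^3$. For a monotone function, total influence equals the derivative of its acceptance probability at $1/2$. Some realization thus has total influence at least $c_1c_2r^2$. Since total influence is at most maximum sensitivity, letting $r\to\infty$ proves Corollary 2.

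For a threshold test of radius $g$, take $r=\lceil g^{-1/2}\rceil$, increased to a sufficiently large constant if necessary. Use probes of bias $(\theta-c)/2$ and $J=O(\log(1/\varepsilon))$ independent copies of $f$. Set $\varphi=1$ if more than $Jq(1/2)$ copies accept. If $|\theta-c|\ge g/2$, the absolute bias is at least $1/(4r^2)$. Equation (5) and Hoeffding's inequality then give (T1) with error $\varepsilon$.

Opened records certify a bit when the probes they reveal force $\varphi$ to equal that bit, whatever the values of the other probes. Property (T2) then holds without exception, at cost $Jr^3=O(g^{-3/2}\log(1/\varepsilon))$.

In Lemma 1, give error $\delta/(n2^{i+1})$ to the stage that is $i$ steps before the last. The cost per system is

$$O\Big(\Delta^{-3/2}\sum_{i\ge0}(3/4)^{3i/2}\big(i+1+\log(n/\delta)\big)\Big)=O\big(\Delta^{-3/2}\log(n/\delta)\big).\qquad\square$$
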